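\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}

\begin{document}

\title{A short proof of Chebunin's theorem on poissonisation
in the infinite occupancy scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Chebunin's theorem on the almost sure error of
poissonisation in the infinite occupancy scheme, under regular variation with
index $\theta\in[0,1]$. We obtain the smaller of two samples by discarding random
balls from the larger one, and apply a union bound. For $\theta<1/2$, the proof
also shows that the error in each fixed occupancy count is almost surely bounded.
\end{abstract}

\section{Introduction}

Balls $1,2,\dots$ are placed in cells $X_1,X_2,\dots$, where the $X_j$ are
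independent, ${\mathbb P}(X_j=i)=p_i$, $p_1\ge p_2\ge\dots>0$ and
$\sum_{i\ge1}p_i=1$. After $n\ge0$ balls, cell $i$ holds
$J_i(n)=\sum_{j\le n}{\mathbb I}(X_j=i)$ of them. For $k\ge1$, the variables
\[
R^*_{n,k}=\sum_{i=1}^\infty{\mathbb I}(J_i(n)\ge k)
\quad\textrm{and}\quad
R_{n,k}=R^*_{n,k}-R^*_{n,k+1}
\]
count the cells that hold at least $k$ and exactly $k$ balls.

Karlin (1967) proved limit theorems for these counts by poissonisation. One
replaces $n$ with $P(n)$, where $\{P(t),\ t\ge0\}$ is a unit rate Poisson process
independent of the $X_j$. The gain is that $P_i(t)=J_i(P(t))$, $i\ge1$, are
independent Poisson processes of rates $p_i$. Karlin's regularity condition is
\begin{equation}\label{reg}
\alpha(x)\stackrel{def}{=}\#\{i:\ p_i\ge1/x\}=x^\theta L(x),\qquad x>0,
\end{equation}
with $\theta\in[0,1]$ and $L$ slowly varying at infinity. For $\theta=1$, he also
used the function
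\[
L^*(t)=\int_0^\infty\frac{e^{-1/y}}{y}L(ty)\,dy .
\]

Gnedin, Hansen and Pitman (2007) surveyed the subject and compared the moments of
the fixed-size and poissonised counts. Barbour and Gnedin (2009) compared their
distributions in total variation.

Chebunin (2017) compared the two schemes almost surely. His result is Theorem~1
below.

Buraczewski, Iksanov and Kotelnikova (2023) and Iksanov and Kotelnikova (2023)
proved laws of the iterated logarithm (LIL) for the poissonised counts, for
$0<\theta<1$ and in some boundary cases, and transferred them to $R^*_{n,k}$ and
$R_{n,k}$. For $0<\theta<1$, such a transfer needs less accuracy than Theorem~1
provides.

The purpose of this paper is a simpler proof of that theorem, for all $k$ and
$\theta$.

\begin{Theorem}[Chebunin]
Assume (\ref{reg}) with $\theta\in[0,1]$, fix $k\ge1$, and let
\begin{equation}\label{bn}
b_n=\left\{
\begin{array}{ll}
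(nL^*(n)\ln\ln n)^{-\frac12}, & \theta=1,\ k=1;\\[2pt]
(nL(n)\ln\ln n)^{-\frac12}, & \theta=1,\ k\ge2;\\[2pt]
o\bigl(\min\{n^{\frac12-\theta}(L(n)\ln\ln n)^{-1},(\ln n)^{-1}\}\bigr), & \theta<1.
\end{array}
\right.
\end{equation}
Then, almost surely as $n\to\infty$,
\[
b_n(R^*_{n,k}-R^*_{P(n),k})\to0
\quad\textrm{and}\quad
b_n(R_{n,k}-R_{P(n),k})\to0 .
\]
\end{Theorem}

The only earlier proof known to us is Chebunin's. It locates a random time $t$
with $P(t)=n$ in a window around $n$, whose width is chosen separately for each
line of (\ref{bn}). The increment of $R^*_{P(\cdot),k}$ over the window is then
split in two. Its mean is estimated through Karlin's asymptotic formulas and
Karamata's representation. Its centred part is estimated through exponential
moments, uniform integrability and a second normalising sequence.

We replace all these steps by one counting argument (Lemma~2). Mark $k$ balls in
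every cell that holds at least $k$, and discard a random fraction $\delta$ of the
sample. A cell can fall below level $k$ only by losing a marked ball, so $r$ given
cells all do so with probability at most $(k\delta)^r$. A union bound now controls
the error of poissonisation for arbitrary $p_i$ (Proposition~1).
Condition~(\ref{reg}) enters only at the end, to express this bound in terms of
$L$ and $L^*$.

For $\theta<1/2$, Theorem~1 requires $b_n=o(1/\ln n)$. The following corollary of
our proof shows that $b_n\to0$ is enough.

\begin{Corollary}
Assume (\ref{reg}) with $\theta<1/2$ and fix $k\ge1$. Almost surely, for all large
$n$,
\[
|R^*_{n,k}-R^*_{P(n),k}|\le\frac{2}{1-2\theta}
\quad\textrm{and}\quad
|R_{n,k}-R_{P(n),k}|\le\frac{2}{1-2\theta}.
\]
\end{Corollary}

\begin{Remark}\rm
From Chebunin's proof we keep the use of the LIL for $P(n)$, of summable tail
probabilities, and of the monotone counts $R^*_{n,k}$ to handle $R_{n,k}$. The
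marked balls form a certificate, a device familiar from applications of
Talagrand's inequality (Alon and Spencer (2008), Chapter~7). A related
one-ball estimate, ${\rm Var}\,R^*_{n,k}\le k\,{\mathbb E}R_{n,k}$, was derived
from the Efron--Stein inequality by Ben-Hamou, Boucheron and Ohannessian (2017,
Proposition~3.2). Bounding tails by binomial moments is standard; see Schmidt,
Siegel and Srinivasan (1995).
\end{Remark}

Sections~2 and~3 prove Theorem~1 and Corollary~1. The one estimate of a mean that
they need is proved in the Appendix.

\section{Proof of Theorem 1}

Besides the independence of the processes $P_i$ and the Borel--Cantelli lemma, we
quote two classical facts. The first is the LIL of Hartman and Wintner (1941),
applied to the unit increments of $P$:
\begin{equation}\label{lil}
\limsup_{n\to\infty}\frac{|P(n)-n|}{\sqrt{2n\ln\ln n}}=1\quad\textrm{a.s.}
\end{equation}
The second is that $L(x)=x^{o(1)}$ as $x\to\infty$ for slowly varying $L$ (Bingham,
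Goldie and Teugels (1989), Proposition~1.3.6).

Write
\[
\Phi_k(t)={\mathbb E}R^*_{P(t),k}=\sum_{i=1}^\infty{\mathbb P}(P_i(t)\ge k)\le t .
\]
The first lemma is a weak form of known asymptotics, which go back to Karlin
(1967). A direct proof is given in the Appendix.

\begin{Lemma}
Assume (\ref{reg}) and fix $k\ge1$. Put $\ell=L^*$ if $\theta=k=1$, and $\ell=L$
otherwise. Then $\Phi_k(2n)=O(n^\theta\ell(n))$ as $n\to\infty$. If $\theta=1$,
then also $L(n)\le2L^*(n)\to0$.
\end{Lemma}

The next two statements do not require (\ref{reg}).

\begin{Lemma}
For integers $k,r,N\ge1$ and $0\le m\le N$,
\[
{\mathbb P}(R^*_{N,k}-R^*_{m,k}\ge r)\le
\left(k\,\frac{N-m}{N}\right)^{r}{\mathbb E}\binom{R^*_{N,k}}{r}.
\]
\end{Lemma}

\begin{proof}
The difference $R^*_{N,k}-R^*_{m,k}$ is the number of cells that fall below level
$k$ when the last $h=N-m$ of the $N$ balls are discarded. The $X_j$ are
exchangeable, so its distribution is the same if we discard instead a uniformly
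random set of $h$ balls, chosen independently of the $X_j$.

Condition on $X_1,\dots,X_N$, and mark the first $k$ balls in each of the
$R^*_{N,k}$ cells that hold at least $k$. If $r$ or more cells fall below level
$k$, then some $r$ marked balls from $r$ different cells are all discarded. There
are $k^r\binom{R^*_{N,k}}{r}$ such sets of balls. Each is discarded with
probability
\[
\frac hN\cdot\frac{h-1}{N-1}\cdots\frac{h-r+1}{N-r+1}\le\left(\frac hN\right)^r
\]
if $r\le h$, and with probability zero otherwise. Sum over the sets and take
expectations.
\end{proof}

For $n\ge3$, let
\[
\Delta_{n,k}=|R^*_{n,k}-R^*_{P(n),k}|,\qquad
\delta_n=2\sqrt{\frac{\ln\ln n}{n}},\qquad
\mu_{n,k}=k\,\delta_n\Phi_k(2n).
\]

\begin{Proposition}
Fix $k\ge1$. Almost surely, $\Delta_{n,k}\le e^2\mu_{n,k}+2\ln n$ for all large $n$.
\end{Proposition}

\begin{proof}
By (\ref{lil}), almost surely the event
\[
A_n=\{|P(n)-n|\le n\delta_n,\ \ P(2n)\ge n\}
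\]
occurs for all large $n$. Condition on the process $P$, which is independent of
the $X_j$, and apply Lemma~2 with $m=\min(n,P(n))$ and $N=\max(n,P(n))$. On $A_n$
we have $(N-m)/N\le\delta_n$ and $N\le P(2n)$, so that
$R^*_{N,k}\le R^*_{P(2n),k}$. Averaging over $P$ and using the independence of the
$P_i$, we get, for every integer $r\ge1$,
\begin{align}
{\mathbb P}(\Delta_{n,k}\ge r,\ A_n)
&\le(k\delta_n)^r\,{\mathbb E}\binom{R^*_{P(2n),k}}{r}\notag\\
&=(k\delta_n)^r\sum_{i_1<\dots<i_r}\ \prod_{s=1}^r{\mathbb P}(P_{i_s}(2n)\ge k)
\le\frac{\mu_{n,k}^r}{r!}.\label{tail}
\end{align}
Take $r=\lceil e^2\mu_{n,k}+2\ln n\rceil$. Since $r!\ge(r/e)^r$, the right side is
at most $e^{-r}\le n^{-2}$. The Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Both $R^*_{n,k}$ and $R^*_{n,k+1}$ are nondecreasing in $n$, so
\begin{equation}\label{exact}
|R_{n,k}-R_{P(n),k}|=|\Delta_{n,k}-\Delta_{n,k+1}|
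\le\max(\Delta_{n,k},\Delta_{n,k+1}).
\end{equation}
As $\Phi_{k+1}\le\Phi_k$, Proposition~1 and Lemma~1 give
\[
\max(\Delta_{n,k},\Delta_{n,k+1})
=O\left(n^{\theta-\frac12}\ell(n)\sqrt{\ln\ln n}+\ln n\right)\quad\textrm{a.s.}
\]
It remains to see that both terms on the right tend to zero when multiplied by
$b_n$. For $\theta<1$, this is immediate from (\ref{bn}). For $\theta=1$, the first
product equals $\sqrt{\ell(n)}$, which tends to zero by Lemma~1. The second equals
$\ln n/\sqrt{n\ell(n)\ln\ln n}$, which tends to zero because
$\ell(n)\ge L(n)/2=n^{o(1)}$.
\end{proof}

\section{Proof of Corollary 1}

We use (\ref{tail}) with $r$ fixed, equal to the least integer greater than
$2/(1-2\theta)$. By Lemma~1, $\mu_{n,k}\le n^{\theta-\frac12+o(1)}$. Since
$r(\frac12-\theta)>1$, the series $\sum_n\mu_{n,k}^r$ converges. Hence, almost
surely, $\Delta_{n,k}\le r-1\le2/(1-2\theta)$ for all large $n$. The same holds for
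$\Delta_{n,k+1}$, and (\ref{exact}) gives the second inequality. \qed

\section*{Appendix}

\begin{proof}[Proof of Lemma 1]
Let $G$ be the time of the $k$th jump of a unit rate Poisson process. Its density
is $u^{k-1}e^{-u}/(k-1)!$, and ${\mathbb P}(P_i(t)\ge k)={\mathbb P}(G\le tp_i)$.
Summing over $i$ gives
\begin{equation}\label{gamma}
\Phi_k(t)={\mathbb E}\,\alpha(t/G).
\end{equation}

Suppose that $\theta<k$, and choose $\beta\in(\theta,k)$. By (\ref{reg}),
$\alpha(2x)\le2^\beta\alpha(x)$ for all large $x$. Since $\alpha$ is nondecreasing,
iteration gives the Potter-type bound $\alpha(ny)\le(1+(2y)^\beta)\alpha(n)$ for
all large $n$ and all $y>0$. Taking $y=2/G$, we obtain
\[
\Phi_k(2n)\le(1+4^\beta\,{\mathbb E}G^{-\beta})\,n^\theta L(n),
\]
and ${\mathbb E}G^{-\beta}<\infty$ because $\beta<k$.

The remaining case is $\theta=k=1$. Substituting $y=1/u$ in the definition of
$L^*$ and using (\ref{gamma}), we find
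\[
L^*(t)=\frac1t\int_0^\infty\alpha(t/u)e^{-u}\,du
=\frac{\Phi_1(t)}{t}=\sum_{i=1}^\infty\frac{1-e^{-tp_i}}{t}.
\]
The $i$th term is at most $p_i$ and decreases to zero as $t\to\infty$. So $L^*$
decreases to zero, and $\Phi_1(2n)=2nL^*(2n)\le2nL^*(n)$. Finally, each of the
$tL(t)$ terms with $tp_i\ge1$ exceeds $1/(2t)$, whence $L(t)\le2L^*(t)$.
\end{proof}

\bigskip
\footnotesize

{\sc Alon, N., Spencer, J. H.}, 2008. The Probabilistic Method, 3rd edition. Wiley.

{\sc Barbour, A. D., Gnedin, A. V.}, 2009. Small counts in the infinite occupancy
scheme. Electron. J. Probab. 14, 365--384.

{\sc Ben-Hamou, A., Boucheron, S., Ohannessian, M. I.}, 2017. Concentration
inequalities in the infinite urn scheme for occupancy counts and the missing mass,
with applications. Bernoulli 23, 249--287.

{\sc Bingham, N. H., Goldie, C. M., Teugels, J. L.}, 1989. Regular Variation.
Cambridge University Press.

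{\sc Buraczewski, D., Iksanov, A., Kotelnikova, V.}, 2023. Laws of the iterated and
single logarithm for sums of independent indicators, with applications to the
Ginibre point process and Karlin's occupancy scheme. arXiv:2306.15027.

{\sc Chebunin, M.}, 2017. On the accuracy of the poissonisation in the infinite
occupancy scheme. arXiv:1712.03487. Journal version: Sib. \`Elektron. Mat. Izv. 18
(2021), No.~2, 1035--1045. The statement and proof discussed above are those of the
2017 version.

{\sc Gnedin, A., Hansen, B., Pitman, J.}, 2007. Notes on the occupancy problem with
infinitely many boxes: general asymptotics and power laws. Probab. Surv. 4,
146--171.

{\sc Hartman, P., Wintner, A.}, 1941. On the law of the iterated logarithm.
Amer. J. Math. 63, 169--176.

{\sc Iksanov, A., Kotelnikova, V.}, 2023. A law of the iterated logarithm for small
counts in Karlin's occupancy scheme. arXiv:2310.06087.

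{\sc Karlin, S.}, 1967. Central limit theorems for certain infinite urn schemes.
J. Math. Mech. 17, 373--401.

{\sc Schmidt, J. P., Siegel, A., Srinivasan, A.}, 1995. Chernoff--Hoeffding bounds
for applications with limited independence. SIAM J. Discrete Math. 8, 223--250.

\end{document}
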